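\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{A short convergence proof for the gradient descent akin method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main result of Chen, Chen and Bletzinger on the gradient descent akin method: under the \emph{relative convex condition}, its trajectories reach local solutions by following the central path. The proof works with one vector field, the sum $w$ of the normalized objective and constraint gradients. The relative convex condition says that the Jacobian of $w$ is positive in the directions in which $w$ can point near the path. Convergence then follows from one scalar differential inequality. No adapted coordinates, curvatures or diagonalization are needed. The original local analysis treats a linearization of the dynamics. We recover that statement and also prove convergence, with a rate, for the nonlinear system.
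\end{abstract}

\section{Introduction}

This paper simplifies the convergence theory of a first-order method for the problem
\begin{equation}\label{eq:problem}
\begin{split}
&\textnormal{minimize}~~~ f(x),\\
&\textnormal{subject to}~~ g(x)\le 0,
\end{split}
\end{equation}
where $f,g:\R^n\to\R$. Several constraints are reduced to one by a logarithmic barrier.

The method was introduced by Chen, Chen and Bletzinger \cite{CCB}. It follows the solutions of
\begin{equation}\label{eq:flow}
\dot x=\mathbf{s}_\zeta(x):=-\frac{\nabla f}{|\nabla f|}-\zeta\frac{\nabla g}{|\nabla g|},\qquad x(0)=x_0,
\end{equation}
for a parameter $\zeta\in[0,1)$. The value $\zeta=1$ is allowed where we say so. Throughout, $\epsilon=1-\zeta$.

\subsection{Main results}

We keep the assumptions of \cite{CCB}. With $\Omega=\{x:g(x)\le0\}$, they are:

\smallskip
\noindent (A1) $f(x)\to+\infty$ as $|x|\to\infty$;

\noindent (A2) $\nabla f\ne0$ on $\Omega$;

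\noindent (A3) $\nabla g\ne0$ on $\Omega$;

\noindent (A4) $f$ and $g$ are of class $C^2$.
\smallskip

On the open set $U\supset\Omega$ where neither gradient vanishes, define the $C^1$ fields
\[
u=\frac{\nabla f}{|\nabla f|},\qquad v=\frac{\nabla g}{|\nabla g|},\qquad w=u+v,
\]
and let $\cos\theta=\ip uv$. The \emph{central path} is $L=\{x\in U:w(x)=0\}$. Its strictly feasible points are the critical points of the barrier functions $f-\eta\log(-g)$, $\eta>0$.

\begin{definition}[\cite{CCB}]
A point $p\in L$ is \emph{relative convex} if the quadratic form of
\[
H=\frac{\nabla^2f}{|\nabla f|}+\frac{\nabla^2g}{|\nabla g|}
\]
at $p$ is positive definite on the hyperplane $T=u(p)^\perp$.
\end{definition}

The main result of \cite{CCB} is contained in its Theorems 1, 5 and 7, which are combined in its Remark 7. It has a global and a local part.
\begin{itemize}
\item[1)] The trajectory reaches the boundary of $\Omega$ in time $O(1/\epsilon)$, at a point where $\cos\theta\le-\zeta$. As $\zeta\to1^-$, these points accumulate only at KKT points, and the relative convex ones are local solutions (Theorem \ref{thm:global} below).
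\item[2)] Under the relative convex condition, the trajectory converges to the central path as $\zeta\to1^-$. In \cite{CCB} this is proved for the linearized system and the tangent of the path (Theorem \ref{thm:linear} below).
\end{itemize}
We prove both parts without further assumptions. We also prove the second part for \eqref{eq:flow} itself, in the form
\[
\dist(x(t),L)\le C\,(e^{-\lambda t}+\epsilon)
\]
with constants independent of $\zeta$ (Theorem \ref{thm:local}). Besides basic facts on ordinary differential equations, we use only the inverse function theorem and the second-order sufficient condition for a minimum.

\subsection{Organization of paper}

Section \ref{sec:related} discusses earlier work, and section \ref{sec:prelim} collects the identities behind the proofs. The global part is proved in section \ref{sec:global} and the local part in section \ref{sec:local}. Section \ref{sec:multiple} treats several constraints, and section \ref{sec:conclusion} concludes.

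\section{Related works}\label{sec:related}

We describe the closest results and the origin of the ideas we use.

\subsection{The gradient descent akin method}

The local analysis in \cite{CCB} writes the level sets of $f$ and $g$ as graphs and compares their curvatures. It then computes two Jacobians in adapted coordinates, diagonalizes the tangential block of their sum, expands $\mathbf s_\zeta$ to first order, and solves the resulting linear system. The effect of the Taylor remainder is not estimated. Here the coordinate computations are replaced by the identity \eqref{eq:jacobian}, and Theorem \ref{thm:local} needs no linearization.

Three ingredients come from \cite{CCB} and are rederived below: the formulas \eqref{eq:rates}, their use to bound the exit time and the exit angle, and the solution \eqref{eq:solution} of the linearized system, which appears there in coordinates. In the global part, our only simplification is to note that the time bound already forces the exit, so the separate argument by contradiction can be dropped.

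The method is also the subject of the thesis \cite{Thesis} and of the later paper \cite{CBGY} on algorithms and applications. We have not had access to their full texts. Our comparison is with \cite{CCB}, which contains the simplest earlier proof that we know.

\subsection{Multiobjective descent methods}

For $\zeta=1$, the field \eqref{eq:flow} is the bisector direction of Katrutsa et al.\ \cite{KMTO} for the two objectives $f$ and $g$. Yin \cite{Yin} studies flows of this kind and obtains an exponential rate for strongly convex objectives. These methods stop on $L$. For $\zeta<1$ the trajectory has to travel along $L$, and we assume no convexity of $f$ or $g$.

\subsection{Dynamical systems approaches}

Using the norm of a vector field as a Lyapunov function is Krasovskii's method \cite{Krasovskii}. The passage to a bound under a small perturbation is standard \cite[Chapter 9]{Khalil}. The compactness argument in Lemma \ref{lem:positive} is modeled on the usual proof of the Finsler--Debreu lemma \cite{Finsler,Debreu}. Lemma \ref{lem:curve} is a version of the classical regularity argument for barrier trajectories \cite{FM}.

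One could also regard \eqref{eq:flow} as a slow--fast system and invoke geometric singular perturbation theory \cite{Fenichel}, as Parimi et al.\ \cite{Parimi} do for a different barrier flow. We do not need that theory.

\section{Preliminary identities and intuition}\label{sec:prelim}

Since $u$ and $v$ are unit vectors,
\begin{equation}\label{eq:unit}
\ip uw=\ip vw=1+\cos\theta=\tfrac12|w|^2 .
\end{equation}
The system \eqref{eq:flow} reads $\dot x=-w+\epsilon v$. Along its solutions, \eqref{eq:unit} gives
\begin{equation}\label{eq:rates}
\dot f=-|\nabla f|\bigl(\epsilon+\tfrac\zeta2|w|^2\bigr),\qquad
\dot g=|\nabla g|\bigl(\epsilon-\tfrac12|w|^2\bigr).
\end{equation}
The quotient rule gives $Du=(I-uu^{\top})\nabla^2f/|\nabla f|$, and likewise for $v$. At a point $p\in L$ we have $v=-u$, so both projections equal the orthogonal projection $P$ onto $T$. Hence
\begin{equation}\label{eq:jacobian}
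Dw(p)=PH(p).
\end{equation}
In particular, $p$ is relative convex exactly when $\ip{\xi}{Dw(p)\xi}>0$ for all nonzero $\xi\in T$.

This explains why the path attracts. By \eqref{eq:unit}, a small vector $w$ is almost orthogonal to $u$. By \eqref{eq:jacobian}, $Dw$ is positive in such directions. Motion along $-w$ therefore shrinks $|w|$ at an exponential rate, and the remaining term $\epsilon v$ can only sustain a residual of order $\epsilon$.

\section{Global behavior and convergence}\label{sec:global}

For $x_0\in\Omega$, put
\[
K_0=\{x\in\Omega:f(x)\le f(x_0)\},\qquad
t^\sharp_\zeta=\inf\{t>0:g(x(t))\ge0\},\qquad x^\sharp_\zeta=x(t^\sharp_\zeta).
\]
If $g(x_0)<0$, then $x^\sharp_\zeta$ is the first boundary point of the trajectory.

\begin{theorem}\label{thm:global}
Assume (A1)--(A4), and let $x_0\in\Omega$.

(i) For every $\zeta\in[0,1)$ the trajectory leaves $\Omega$, and $t^\sharp_\zeta\le C/\epsilon$ with $C$ independent of $\zeta$.

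(ii) At $x^\sharp_\zeta$ we have $g=0$ and $\cos\theta\le-\zeta$.

(iii) The points $x_\zeta^\sharp$ lie in the compact set $K_0$. Each of their accumulation points $p$ as $\zeta\to1^-$ lies in $L\cap\{g=0\}$ and is a KKT point. If $p$ is relative convex, it is a strict local solution of \eqref{eq:problem}.
\end{theorem}

\begin{proof}
The set $K_0$ is a compact subset of $U$, so $a=\min_{K_0}|\nabla f|>0$. By \eqref{eq:rates}, the trajectory stays in $K_0$ as long as it stays in $\Omega$. During that time it can be continued, and $\dot f\le-a\epsilon$. That time is therefore at most $(f(x_0)-\min_{K_0}f)/(a\epsilon)$, which proves (i).

The definition of $t^\sharp_\zeta$ gives $g=0$ and $\dot g\ge0$ at that time. By \eqref{eq:unit} and \eqref{eq:rates}, $1+\cos\theta=\frac12|w|^2\le\epsilon$ there. This proves (ii).

In the limit, $g(p)=0$ and $w(p)=0$. Thus $\nabla f+\mu\nabla g=0$ at $p$ with $\mu=|\nabla f(p)|/|\nabla g(p)|>0$. The second-order sufficient condition \cite[Theorem 12.6]{NW} states that such a point is a strict local solution if $\nabla^2f+\mu\nabla^2g$ is positive definite on $\nabla g(p)^\perp$. This matrix is $|\nabla f(p)|H(p)$, which proves (iii).
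\end{proof}

\begin{remark}
Theorems 2--4 and Lemma 2 of \cite{CCB} are not needed for the main result, but they follow from \eqref{eq:rates} by standard arguments. A maximal trajectory is bounded, so its limit set is nonempty and connected. Every limit point $q$ satisfies $f(x(t))\ge f(q)$ for all $t$. If $q\in U$ and $\dot f<0$ at $q$, then any solution passing close to $q$ falls below the level $f(q)$. Hence $\dot f=0$ at every limit point in $U$; this is LaSalle's argument \cite[Chapter 4]{Khalil}.

If $\zeta<1$ and $\nabla g\neq0$ on $\R^n$, the limit set therefore consists of critical points of $f$, with or without (A2). It is one point if these are isolated. If $\zeta=1$, then $g$ is also nonincreasing and the trajectory stays in $K_0$. Its limit set lies in the intersection of $L$ with one level set of $g$. It is one point if this intersection is discrete, as in the transversal case of \cite{CCB}.

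Finally, let $N>0$ be a Lipschitz constant of $w$ on a compact neighborhood of $K_0$ in $U$. By Gronwall's inequality, the solutions for the parameters $\zeta$ and $1$ differ by at most $\epsilon te^{Nt}$ while the first stays in that neighborhood. This bound tends to zero uniformly for $t\le\frac1{2N}\log\frac1\epsilon$, so for small $\epsilon$ it holds on that whole interval.
\end{remark}

\section{Local convergence analysis}\label{sec:local}

Except in Corollary \ref{cor:solution}, this section only requires $f$ and $g$ to be $C^2$ on $U$. We first show that $|w|$ controls the distance to the path.

\begin{lemma}\label{lem:curve}
Near a relative convex point $p$, the set $L$ is a $C^1$ curve $\gamma$ parametrized by the value of $g$. Its tangent direction at $p$ is $\ker Dw(p)$, and
\begin{equation}\label{eq:errorbound}
|x-\gamma(g(x))|\le C|w(x)|\qquad\text{for $x$ near $p$.}
\end{equation}
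\end{lemma}

\begin{proof}
Consider $F=(Pw,g):U\to T\times\R$. If $DF(p)\xi=0$, then $\xi\in T$ and $\ip{\xi}{Dw(p)\xi}=0$, so $\xi=0$. Hence $F$ has a local $C^1$ Lipschitz inverse on a ball around $(0,g(p))$.

Near $p$, the equation $Pw=0$ forces $w=0$. Indeed, $w$ is then a multiple of $u(p)$, while $\ip{w}{u-v}=0$ and $\ip{u(p)}{u-v}$ is close to $2$. So $\gamma(c)=F^{-1}(0,c)$ parametrizes $L$ near $p$, and the Lipschitz bound gives \eqref{eq:errorbound}. Finally, $Dw(p)$ has rank $n-1$ and annihilates $\gamma'(g(p))\neq0$.
\end{proof}

\begin{lemma}\label{lem:positive}
Let $K\subset U$ be compact, and let every point of $K\cap L$ be relative convex. Then there is an integer $k\ge1$ such that
\[
\ip{w}{Dw\,w}\ge\bigl(\tfrac1k-k|w|^2\bigr)|w|^2\qquad\text{on }K .
\]
\end{lemma}

\begin{proof}
Otherwise, for each $k$ there is $x_k\in K$ with $w(x_k)\ne0$ such that $e_k=w(x_k)/|w(x_k)|$ satisfies
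\[
\ip{e_k}{Dw(x_k)e_k}<\tfrac1k-k|w(x_k)|^2 .
\]
The left side is bounded, so $w(x_k)\to0$. Along a subsequence, $x_k\to p\in K\cap L$ and $e_k\to e$, with $|e|=1$ and $\ip e{Dw(p)e}\le0$. By \eqref{eq:unit}, $\ip{u(x_k)}{e_k}=\frac12|w(x_k)|\to0$, so $e\perp u(p)$. This contradicts the relative convexity of $p$.
\end{proof}

\begin{theorem}\label{thm:local}
Let $K\subset U$ be compact, and suppose that $K\cap L$ is nonempty and consists of relative convex points. There are $C,\lambda>0$ such that, for every $\zeta\in[0,1]$ and every solution of \eqref{eq:flow} with $x([0,t])\subset K$,
\begin{equation}\label{eq:tracking}
\dist(x(t),L)+|w(x(t))|\le C\bigl(e^{-\lambda t}|w(x_0)|+\epsilon\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Take $k$ from Lemma \ref{lem:positive}, and put
\[
\lambda=\frac1k,\qquad N=\max_K\|Dw\|,\qquad \beta=\frac{4k}{\min_K|\nabla f|},\qquad r(t)=|w(x(t))|.
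\]
Where $r>0$, the lemma gives
\[
\dot r=\frac{\ip{w}{Dw\,(-w+\epsilon v)}}{r}\le(-\lambda+kr^2)\,r+N\epsilon .
\]
Since $r\le2$, we have $\epsilon+\frac\zeta2r^2\ge\frac14r^2$, so \eqref{eq:rates} gives $\beta\dot f\le-kr^2$. The cubic term therefore cancels for the function $V=e^{\beta f}r$:
\begin{equation}\label{eq:lyapunov}
\dot V\le-\lambda V+N'\epsilon,\qquad N'=N\max_Ke^{\beta f}.
\end{equation}
The function $V$ is Lipschitz and nonnegative, so $\dot V=0$ at any zero where it is differentiable. Thus \eqref{eq:lyapunov} holds almost everywhere, and $V(t)\le e^{-\lambda t}V(0)+N'\epsilon/\lambda$. This bounds $|w|$ as claimed, because $e^{\beta f}$ lies between two positive constants on $K$.

It remains to see that $\dist(x,L)\le C|w(x)|$ on $K$. By Lemma \ref{lem:curve}, this holds on finitely many open sets that cover $K\cap L$. On the rest of $K$, the distance is bounded and $|w|$ is bounded away from zero.
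\end{proof}

\begin{remark}
The theorem applies to every sufficiently small closed ball around a relative convex point, since the condition is open in $L$. By \eqref{eq:tracking} and $|\dot x|\le|w|+\epsilon$, the trajectory has length $O(|w(x_0)|+\epsilon t)$ while it is in the ball. If it starts close to the center, it thus stays in the ball for a time at least $c/\epsilon$, with $c>0$. From time $\lambda^{-1}\log(1/\epsilon)$ until it leaves the ball, it is within $O(\epsilon)$ of $L$ and $\dot g=|\nabla g|(\epsilon-O(\epsilon^2))$. For small $\epsilon$ it therefore travels along the path in the direction of increasing $g$.
\end{remark}

We now recover Theorems 6 and 7 of \cite{CCB} in their original form. They concern the linearization at $p\in L$, in the variable $y=x-p$:
\begin{equation}\label{eq:linear}
\dot y=\mathbf s_\zeta(p)+D\mathbf s_\zeta(p)\,y,\qquad y(0)=y_0 .
\end{equation}

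\begin{theorem}\label{thm:linear}
Let $p$ be relative convex, let $y_0\in\R^n$, and put $h_0=\ip{u(p)}{y_0}$.

(i) For $\zeta<1$ close to $1$, the solution of \eqref{eq:linear} has an asymptotic line as $t\to+\infty$.

(ii) As $\zeta\to1^-$, its orbit converges to the tangent of $L$ at $p$. That is, for each $h<h_0$, its point on the hyperplane $\ip{u(p)}y=h$ tends to the point of the tangent on that hyperplane.
\end{theorem}

\begin{proof}
Evaluate all fields at $p$. As in \eqref{eq:jacobian}, the system is $\dot y=-\epsilon u-J_\zeta y$ with
\[
J_\zeta=P\Bigl(H-\epsilon\frac{\nabla^2g}{|\nabla g|}\Bigr).
\]
The restriction $\Lambda_\zeta=J_\zeta|_T$ is symmetric, and it is uniformly positive definite for $\zeta$ near $1$. The vector $\tau_\zeta=u-\Lambda_\zeta^{-1}J_\zeta u$ satisfies $J_\zeta\tau_\zeta=0$ and $\tau_\zeta-u\in T$. Substitution shows that
\begin{equation}\label{eq:solution}
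y(t)=(h_0-\epsilon t)\,\tau_\zeta+\epsilon\Lambda_\zeta^{-1}(\tau_\zeta-u)+e^{-t\Lambda_\zeta}z_\zeta ,
\end{equation}
where $z_\zeta\in T$ is fixed by $y(0)=y_0$ and is bounded as $\zeta\to1^-$. The last term decays, which proves (i). The hyperplane in (ii) is reached at $t=(h_0-h)/\epsilon$. At that time $y\to h\tau_1$ as $\zeta\to1^-$, and $\tau_1$ spans the tangent by Lemma \ref{lem:curve}.
\end{proof}

\begin{remark}
Formula \eqref{eq:solution} only needs $\Lambda_\zeta$ to be invertible. Suppose that $\Lambda_1$ is invertible and has a negative eigenvalue. Then, for $\zeta$ near $1$, the last term grows exponentially unless $z_\zeta$ is orthogonal to the negative eigenspaces of $\Lambda_\zeta$. This gives the repulsion in \cite[Theorem 8]{CCB}.

The exception is not stated there, but it is necessary. Take $f=x_1^2+x_2^2$, $g=1-x_2-x_1^2$ and $x_0=(0,2)$. The trajectory $(0,2-\epsilon t)$ stays on $L$ up to the boundary, although $\Lambda_1=1/x_2-2<0$ along it. It exits at $(0,1)$, which is not a local solution, since $f=1-x_1^2+x_1^4$ on the boundary. In particular, relative convexity cannot be dropped from Theorem \ref{thm:global}(iii).
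\end{remark}

The proof of the main result is now complete. The nonlinear estimate also gives a sharper conclusion.

\begin{corollary}\label{cor:solution}
Assume (A1)--(A4) and $g(x_0)<0$. Suppose that a set $K$ as in Theorem \ref{thm:local} contains $x([0,t^\sharp_\zeta])$ for all $\zeta$ near $1$. (One may take $K=K_0$ if all points of $K_0\cap L$ are relative convex.) Then $t^\sharp_\zeta$ has exact order $1/\epsilon$, and there is a strict local solution $x^\star$ with $|x^\sharp_\zeta-x^\star|=O(\epsilon)$.
\end{corollary}

\begin{proof}
By \eqref{eq:rates}, $\dot g\le\epsilon\max_K|\nabla g|$, so $t^\sharp_\zeta\ge c/\epsilon$ with $c>0$. The upper bound is Theorem \ref{thm:global}(i). Now \eqref{eq:tracking} gives $|w(x^\sharp_\zeta)|=O(\epsilon)$. Hence $\dot g>0$ at $x^\sharp_\zeta$ for small $\epsilon$. The crossing is transversal, so $x^\sharp_\zeta$ depends continuously on $\zeta$ near $1$.

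The accumulation points as $\zeta\to1^-$ therefore form a nonempty connected subset of $K\cap L\cap\{g=0\}$. The latter set is discrete by Lemma \ref{lem:curve}, so there is a single limit $x^\star$. It is a strict local solution by Theorem \ref{thm:global}(iii), and \eqref{eq:errorbound} gives the rate.
\end{proof}

\section{The method for multiple constraints}\label{sec:multiple}

For $C^2$ constraints $g_1,\dots,g_m\le0$, the method of \cite{CCB} uses the barrier $\Phi=-\sum_i\log(-g_i)$. It follows \eqref{eq:flow} with $\Phi$ in place of $g$ where $\nabla\Phi\ne0$, and it follows $\dot x=-\nabla f$ elsewhere. We consider any absolutely continuous solution, and make no claim about existence through the zeros of $\nabla\Phi$.

Fix a level $M$ and put $g=\Phi-M$. Let $U$ be the set of strictly feasible points at which $\nabla f$ and $\nabla\Phi$ are nonzero. This is the set on which $\theta$ is defined. The next statement contains Corollaries 1 and 2 of \cite{CCB}.

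\begin{corollary}
(i) Theorems \ref{thm:local} and \ref{thm:linear} hold for the barrier system.

(ii) Let $\Phi(x_0)<M$, and suppose that the trajectory first reaches $\{\Phi=M\}$ at a point $x^\sharp_\zeta\in U$. Then $\cos\theta\le-\zeta$ at $x^\sharp_\zeta$. Every accumulation point of these points in $U$, as $\zeta\to1^-$, lies in $L\cap\{\Phi=M\}$.
\end{corollary}

\begin{proof}
On $U$ the system is \eqref{eq:flow} and $g$ is $C^2$, which is all that the two theorems require. At $x^\sharp_\zeta$ we have $\dot g\ge0$, so $\frac12|w|^2\le\epsilon$ by \eqref{eq:rates}. Both claims in (ii) follow.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The convergence of the gradient descent akin method follows from the time derivatives of three functions. The derivative of $f$ bounds the exit time, the derivative of $g$ bounds the exit angle, and the derivative of $e^{\beta f}|w|$ gives convergence to the central path. The last argument applies directly to the nonlinear system with $C^2$ data. Our results concern continuous time, and we have not studied step size rules.

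\end{document}
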